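# Natural Decoys: When a Poset Certifies Its Own Pareto Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dueling bandits on a poset, incomparable arms tie, and a tie cannot be told from a very small advantage. Audiffren and Ralaivola overcome this by building a degraded copy, or decoy, of each candidate arm. We ask which arms really need one. Under a monotonicity condition weaker than strong stochastic transitivity, these are exactly the maximal arms that are *covered* by another maximal arm. For the others, arms already in the poset do the work of decoys. We give an algorithm that finds these natural decoys, and we determine the minimax cost with and without built decoys, up to logarithmic factors. Almost every poset on $K$ arms needs no decoy. With gaps $\Delta$, its exact front costs $\Theta(K\log(K/\delta)/\Delta^2)$ duels, which improves the decoy-based bound by a factor $K$. Random multi-attribute posets need only a bounded expected number of decoys.

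## 1 Introduction

**A default catalogue without degraded items.** A recommender that wants to keep every undominated film faces an ambiguity. If viewers split evenly between two films, the films may be incomparable, or one may be marginally better. Audiffren and Ralaivola [2, 3] resolve this with decoys, such as a low-resolution copy of a film. A decoy has to be produced. It also has to be trusted, since a copy that is too poor loses to everything and leads to a wrong front. In their MovieLens experiment no decoy could be built, and only an approximate front was sought. It is therefore natural to ask: *which arms need a decoy, and what does it cost to do without?*

**Keys: third arms and monotonicity.** Suppose that a better arm never does worse against a common inferior opponent. If $a$ beats some arm $c$ more clearly than $b$ does, then $b$ cannot dominate $a$, however slightly. The arm $c$ thus acts as a decoy of $a$ against $b$. Unlike a built decoy, it can be verified by duels.

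**Contributions.** Let $K$ be the number of arms and $p$ the size of the front.

1. The front can be identified if and only if every covered arm has a built decoy (Theorem 1).
2. Our algorithm, PanelBandits, identifies it whenever this is possible, at an explicit instance-dependent cost (Theorem 2).
3. Suppose that, at margin $\Delta$, each dominated arm loses to $r$ maximal arms and each ordered pair of maximal arms has $s$ natural decoys. The minimax cost is then
$$\widetilde\Theta\left(\frac{Kp}{\Delta^2\min(r,s)}\right).$$
Building a decoy for every arm has exactly the effect of replacing $s$ by $\max(s,K/p)$ (Theorem 3).
4. For almost all posets the cost is $\Theta(K\log(K/\delta)/\Delta^2)$, with or without built decoys (Theorem 4). On these posets the bound of [2] is quadratic in $K$.
5. For random items with $d$ attributes, at most $2d^2\pi^{d-1}$ arms need a decoy on average, for every $K$ (Theorem 5).

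Monotonicity is not assumed in [2]. Proposition 2.2 shows that it cannot simply be dropped, or even replaced by moderate stochastic transitivity.

Section 2 sets up the problem and Section 3 gives the general results. Section 4 discusses earlier work, and Section 5 treats random posets. The longer proofs are in the appendix.

## 2 Problem Statement: Dueling on a Poset with Few Decoys

### 2.1 Posets and Duels

Let $\mathcal S=\{1,\dots,K\}$ with $K\ge2$. An *instance* is a skew-symmetric matrix $\gamma$ with entries in $(-1/2,1/2)$ such that the relation $i\succ j\iff\gamma_{ij}>0$ is a strict partial order. Distinct arms with $\gamma_{ij}=0$ are incomparable, written $i\parallel j$. Arm $i$ wins each duel against $j$ with probability $1/2+\gamma_{ij}$, independently of the past.

The Pareto front $\mathcal P$ is the set of maximal arms, and $p=|\mathcal P|$. We say that $i$ *$\varepsilon$-beats* $j$ if $\gamma_{ij}\ge\varepsilon$. We write $g_{ij}=\max(\gamma_{ij},0)$ and $g_i=(g_{ic})_{c\in\mathcal S}$.

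### 2.2 Built Decoys

Fix $0<\Delta\le1/4$. Each arm $a$ in a known, possibly empty, set $D\subset\mathcal S$ comes with an extra arm $a'$. This arm is a $\Delta$-decoy in the sense of [2]: the enlarged set is a poset and, for all $b\in\mathcal S$,
$$b\succeq a\implies\gamma_{ba'}\ge\Delta,\qquad b\parallel a\implies b\parallel a'.$$

Our upper bounds hold for any such decoys. Our lower bounds use the *standard* decoys constructed in [2]. For these, $\gamma_{ba'}=\max(\gamma_{ba},\Delta)$ if $b\succeq a$, and every other duel involving a decoy is fair.

### 2.3 Monotonicity and Identification

**Assumption (Monotonicity).** If $b\succ a\succ c$ in $\mathcal S$, then $\gamma_{bc}\ge\gamma_{ac}$. Equivalently, $b\succeq a$ implies $g_b\ge g_a$ coordinatewise.

This is one half of strong stochastic transitivity (SST), which requires $\gamma_{bc}\ge\max(\gamma_{ba},\gamma_{ac})$ on such chains [19]. An instance is *flat* if all its positive gaps equal $\Delta$. Every poset carries a flat instance, and flat instances satisfy SST.

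An algorithm is *$\delta$-correct* if, on every monotone instance, the probability that it stops and returns a set other than $\mathcal P$ is at most $\delta$. No lower bound on the gaps is promised, so a correct algorithm must rule out arbitrarily slight dominations. We write $T\le\infty$ for its number of duels, and we take $\delta<1/2$.

**Lemma 2.1.** *Let $\gamma^\eta\to\gamma$ entrywise as $\eta\to0$, including the gaps of decoys. If an algorithm returns a given set $X$ with probability at most $\delta$ on each $\gamma^\eta$, then the same holds on $\gamma$.*

*Proof.* The first $n$ duels of the two runs can be coupled to agree with probability at least $1-n\|\gamma^\eta-\gamma\|_\infty$. Let $\eta\to0$ and then $n\to\infty$. ∎

Call an instance *moderately transitive* if $\gamma_{bc}\ge\min(\gamma_{ba},\gamma_{ac})$ whenever $b\succ a\succ c$.

**Proposition 2.2.** *Let $D=\emptyset$, and suppose that an algorithm errs with probability at most $\delta$ on all moderately transitive instances. Then it stops with probability at most $2\delta$ on each such instance with $p\ge2$.*

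*Proof.* Pick $b\in\mathcal P$ and set $\gamma_{bx}=\eta$ for all $x\parallel b$, where $\eta$ is below every positive gap. The new instance is moderately transitive and has front $\{b\}$. By Lemma 2.1, on the original instance the algorithm returns $\mathcal P$ with probability at most $\delta$. It returns any other set with total probability at most $\delta$. ∎

## 3 Contributions

### 3.1 Natural Decoys and Covered Arms

**Definition 3.1.** An arm $c\in\mathcal S$ is a *natural decoy of $a$ against $b$* if its *margin* $g_{ac}-g_{bc}$ is positive. A maximal arm $a$ is *covered* if it has no natural decoy against some other maximal arm $b$, that is, if $g_b\ge g_a$.

By monotonicity, a natural decoy of $a$ against $b$ proves that $b\not\succ a$.

**Theorem 1.** *Let $\gamma$ be monotone.*

*(a) If every covered arm belongs to $D$, then the $\delta$-correct algorithm PanelBandits stops on $\gamma$ in finite expected time.*

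*(b) Otherwise, with standard decoys, every $\delta$-correct algorithm stops on $\gamma$ with probability at most $2\delta$. If $\gamma$ satisfies SST, this holds even when correctness is required only on SST instances.*

*Proof.* Part (a) follows from Theorem 2 below.

For (b), let $a\notin D$ be covered by $b$. Define $\gamma^\eta$ by setting $\gamma_{ba}=-\gamma_{ab}=\eta$, with $\eta$ below every positive gap. Since $a$ and $b$ were maximal, the only new chains of three arms are $b\succ a\succ c$. They satisfy $\gamma_{bc}\ge\gamma_{ac}\ge\eta$. Hence $\gamma^\eta$ is a monotone instance, and it satisfies SST if $\gamma$ does.

The gaps of the decoys do not change, because $a\notin D$. As $a$ is dominated in $\gamma^\eta$, Lemma 2.1 shows that $\mathcal P$ is returned on $\gamma$ with probability at most $\delta$. Every other output is an error. ∎

**Remark 3.2.** A degraded copy of doubtful quality can be added to $\mathcal S$ as an ordinary dominated arm. As long as the enlarged instance is monotone, the copy may turn out to be useless, but it cannot compromise correctness.

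### 3.2 PanelBandits

**Complexity of an instance.** For a vector $x$ indexed by a finite set $V$, let
$$h(x)=\min_{\varepsilon>0}\frac{|V|}{\varepsilon^2\,\#\{v:x_v\ge\varepsilon\}}\in(0,\infty].$$
This measures the cost of finding a positive entry by random probing. For $i\notin\mathcal P$, let $h_i=h\big((\gamma_{ai})_{a\in\mathcal P}\big)$. For distinct $a,b\in\mathcal P$, let
$$h_{ab}=\begin{cases}h(g_a-g_b)&\text{if }a\notin D,\\ \min\{h(g_a-g_b),\,p/\Delta^2\}&\text{if }a\in D.\end{cases}$$
Finally, with the maximum read as $0$ when $p=1$, let
$$H=\sum_{i\notin\mathcal P}h_i+p\max_{a\ne b\in\mathcal P}h_{ab}.$$
Then $H<\infty$ exactly when every covered arm belongs to $D$.

**Subroutine.** The call $\mathrm{Est}(i,j,\varepsilon)$ returns the empirical gap of $i$ over $j$, or $0$ if $i=j$. The $\ell$-th call of the run uses $\lceil8\varepsilon^{-2}\ln(32\ell^2/\delta)\rceil$ fresh duels. A call is *accurate* if its error is less than $\varepsilon/4$. By Hoeffding's inequality, the $\ell$-th call is inaccurate with probability at most $\delta/(16\ell^2)$.

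Let $L=\lceil\log_2K\rceil+1$. The *scales* are $k=1,2,4,\dots,2^{L-1}$. When a budget $M$ is shared among $n$ arms, scale $k$ uses the precision $\varepsilon_k=\sqrt{kn/M}$. It is skipped if $\varepsilon_k>1/2$. All draws below are uniform and with replacement.

> **Algorithm 1: PanelBandits**
>
> For each epoch $t=1,2,\dots$, set $M=2^t$ and $A=\mathcal S$, and run the following phases. Abandon the epoch if $A$ becomes empty.
>
> **Thin.** Repeat $32L^2$ times. Set $B=A$ and $n=|B|$. For each scale $k$:
> - Draw $q=1000kL^2$ targets from $B$. An arm $j\in B$ *hits* a target $c$ if $\mathrm{Est}(j,c,\varepsilon_k)\ge3\varepsilon_k/4$.
> - Choose $k$ pivots in $B$ greedily, each hitting the largest number of targets not yet hit.
> - Remove $i\in B$ from $A$ if $\mathrm{Est}(j,i,\varepsilon_k)\ge\varepsilon_k/4$ for some pivot $j$.
>
> **Certify.** Set $n=|A|$ and declare all ordered pairs of distinct arms of $A$ *open*.
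> - For each scale $k$, draw a panel of $8kL$ arms from $\mathcal S$. Compute $\hat g_{ac}=\max(\mathrm{Est}(a,c,\varepsilon_k),0)$ for all $a\in A$ and all $c$ in the panel. Close $(a,b)$ if $\hat g_{ac}-\hat g_{bc}\ge\varepsilon_k/2$ for some $c$.
> - If $n^2\le2M\Delta^2$, also close each pair $(a,b)$ with $a\in D$ and $\mathrm{Est}(b,a',\Delta)\le\Delta/2$.
>
> **Finish.** Repeat $L$ times. Set $B=A$. Let $U$ be the set of $a\in B$ such that $(a,b)$ is open for some $b\in B$, and set $n=|U|$. If $n>0$, for each scale $k$:
> - Draw $32kL$ opponents from $B$. Remove $i\in U$ from $A$ if $\mathrm{Est}(j,i,\varepsilon_k)\ge\varepsilon_k/4$ for some opponent $j$.
>
> **Return** $A$ if no pair of its arms is open.

Closing $(a,b)$ records that $b\not\succ a$. The panel is drawn from all of $\mathcal S$, because the natural decoys are among the dominated arms. A single panel serves all pairs at once.

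**Theorem 2.** *PanelBandits is $\delta$-correct. If $H<\infty$, then*
$$\mathbb E[T]=O\left(H\log^5K\,\log\frac{K\log H}{\delta}\right).$$

Once $M\ge8H$, the first phase leaves at most $4p$ arms. After the second, a maximal arm can only be held back by a survivor that lies below no other maximal arm. The third phase can therefore concentrate its budget on the dominated survivors. The full proof is in Appendix A.1.

### 3.3 What Built Decoys Are Worth

Let $\mathcal F(K,p,r,s)$ be the set of monotone instances with $K$ arms and $p$ maximal arms such that:

- every dominated arm is $\Delta$-beaten by at least $r$ maximal arms;
- every maximal arm has at least $s$ natural decoys of margin at least $\Delta$ against each other maximal arm.

Let $T^*_D$ be the infimum, over $\delta$-correct algorithms, of the supremum of $\mathbb E[T]$ over this class.

**Theorem 3.** *Let $K$ exceed an absolute constant, and let $2\le p\le K/2$, $1\le r\le p/2$, $1\le s\le K/300$ and $\delta\le1/10$. Then*
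$$T^*_\emptyset=\widetilde\Theta\left(\frac1{\Delta^2}\Big(\frac{Kp}r+\frac{Kp}s\Big)\right),\qquad T^*_{\mathcal S}=\widetilde\Theta\left(\frac1{\Delta^2}\Big(\frac{Kp}r+\min\Big\{\frac{Kp}s,\,p^2\Big\}\Big)\right).$$
*The lower bounds lose only an absolute constant. The upper bounds lose the logarithmic factors of Theorem 2.*

The upper bounds follow from $h_i\le p/(r\Delta^2)$ and $h(g_a-g_b)\le K/(s\Delta^2)$. They are attained without knowing $p$, $r$ or $s$. The lower bounds are proved in Appendix A.2.

Up to logarithmic factors, built decoys therefore help only when $s\ll\min(r,K/p)$. Even for $r=s=1$, the decoy-free cost is $\widetilde O(Kp/\Delta^2)$. The bound of [2] is $\widetilde O(K\cdot\mathrm{width}(\mathcal S)/\Delta^2)$, where the width is the size of the largest antichain and is at least $p$.

## 4 Related Works

The model and the use of decoys are due to Audiffren and Ralaivola [2, 3]. Their definition allows a decoy to be an existing arm, but the agent must know which arm it is, and it must be incomparable with every arm incomparable with the original. To our knowledge, neither the set of arms that require a decoy nor the cost of exact identification without decoys has been determined before.

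For noiseless comparisons that reveal incomparability, Daskalakis et al. [7] show that finding the front takes $\Theta(K\cdot\mathrm{width})$ queries. Clarkson [6] gives an $O(Kp)$ bound, which Turkalj [17] proves optimal in the worst case. These bounds are quadratic on typical posets. Another line of work lets the agent compare two arms on a chosen objective [5, 10, 16]. This richer feedback removes the ambiguity that we study.

The idea that a third alternative can reveal incomparability is known in choice theory, notably from Eliaz and Ok [9]. The link between SST and comparisons against a common opponent goes back to Tversky and Russo [18]. Our covered arms adapt the covering relation of social choice [8] to tied pairs. These works do not address identification from samples.

Several of our tools are borrowed. Saad, Thuot and Verzelen [15] exploit duels between suboptimal arms to find a Condorcet winner, and their exploration cost has the same form as $h$. Sharing a budget among survivors follows Karnin et al. [11]. Counting wins against a random sample appears, for instance, in Addanki et al. [1]. The thinning phase combines greedy covering [14] with a standard union bound over pivot sets. Our lower bounds use changes of measure in the manner of [12].

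## 5 Random Posets

### 5.1 Almost All Posets

When natural decoys are abundant, it suffices to measure each one coarsely and count votes. This removes the extra logarithms of Theorem 2. The next algorithm uses $\Delta$ only as a first guess.

> **Algorithm 2: PanelVote**
>
> For $t=1,2,\dots$, set $\varepsilon=2^{1-t}\Delta$ and $q=\lceil600\ln(16K^2t^2/\delta)\rceil$.
> - Draw a panel $c_1,\dots,c_q$ from $\mathcal S$. For each arm $i$ and each $\ell$, estimate $\gamma_{ic_\ell}$ from $\lceil43/\varepsilon^2\rceil$ fresh duels. Call the estimate $\hat\gamma_{i\ell}$ and its positive part $\hat g_{i\ell}$.
> - Position $\ell$ *votes against $i$* if $\hat\gamma_{i\ell}\le-\varepsilon/4$. It *votes for $(a,b)$* if $\hat g_{a\ell}-\hat g_{b\ell}\ge\varepsilon/2$.
> - Let $A$ be the set of arms with fewer than $q/20$ votes against them. **Return** $A$ if every ordered pair of distinct arms of $A$ has at least $q/20$ votes.

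**Theorem 4.** *(a) PanelVote is $\delta$-correct and uses no built decoy. For all but an $o(1)$ fraction of the posets on $\{1,\dots,K\}$, and every monotone instance on such a poset whose positive gaps are at least $\Delta$,*
$$\mathbb E[T]=O\big(K\log(K/\delta)/\Delta^2\big).$$

*(b) There are absolute constants $c>0$ and $K_0$ such that the following holds for $K\ge K_0$ and $\delta\le1/50$. Take an algorithm that has standard decoys for all arms and errs with probability at most $\delta$ on every flat instance. Run it on the flat instance of a uniformly random poset. With probability at least $1/2$,*
$$T\ge cK\log(K/\delta)/\Delta^2.$$

The proof is in Appendix A.3. A typical poset has about $K/4$ maximal arms. The algorithm of [2] runs a decoy comparison on each pair of them, so it makes $\Omega(K^2)$ such comparisons.

### 5.2 Multi-Attribute Posets

Now let the arms be independent uniform points of $[0,1]^d$, with $d\ge2$, ordered coordinatewise. The expected size of the front is asymptotic to $(\ln K)^{d-1}/(d-1)!$ [4].

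Let $Z$ count the maximal arms $a$ for which some other maximal arm dominates everything that $a$ dominates. Whatever the gaps, every covered arm is counted by $Z$. On a flat instance, $Z$ is exactly the number of covered arms.

**Theorem 5.** *For every $K\ge2$, we have $\mathbb E[Z]\le2d^2\pi^{d-1}$ and $\mathbb P(Z\ge1)\ge2^{1-d}$.*

The proof is in Appendix A.4. In this model built decoys cannot be avoided altogether, but their expected number does not grow with the front.

**Remark 5.1.** The agent can find out where to build them. Estimate every gap at precision $\varepsilon$, and apply the removal and closing tests of Algorithm 1 with all of $\mathcal S$ as pivots and as panel. Suppose that the estimates are accurate and that every positive gap is at least $\varepsilon$. Then the survivors $a$ with an open pair $(a,b)$ of survivors include all covered arms, and each of them is counted by $Z$.

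## 6 Conclusion

Under monotonicity, the covered arms are exactly those that need a built decoy. Typical posets have none, and their own arms certify the front at the optimal near-linear cost. We have not tried to optimize the power of $\log K$ in Theorem 2. We have also left regret aside. Natural decoys are dominated arms, so an agent concerned with regret would have to weigh their margins against their suboptimality.

## A Appendix: Extended Proofs

### A.1 Proof of Theorem 2

**Correctness.** All calls to Est are accurate, except with probability at most $\sum_\ell\delta/(16\ell^2)<\delta/9$. On this event, an arm is removed only if some arm has a positive gap over it, so $\mathcal P\subset A$.

A pair $(a,b)$ is closed only if $g_{ac}>g_{bc}$ for some $c$, or if $\gamma_{ba'}<\Delta$. Either condition excludes $b\succ a$. A returned set is therefore an antichain containing $\mathcal P$, and so it equals $\mathcal P$.

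**Lemma A.1.** *Let $x$ have entries below $1/2$ and be indexed by a set $V$ with $|V|\le K$. If $h(x)\le M/(2n)$, then for some scale $k$ that is not skipped, at least $|V|/k$ entries of $x$ are at least $\varepsilon_k$.*

*Proof.* Let $\varepsilon<1/2$ attain the minimum defining $h(x)$, and let $\nu=\#\{v:x_v\ge\varepsilon\}$. Take the scale with $|V|/\nu\le k<2|V|/\nu$. Then $\varepsilon_k^2=kn/M\le2n\,h(x)\varepsilon^2/M\le\varepsilon^2$. ∎

Fix an epoch with $M\ge8H$ and condition on the earlier epochs. Lemma A.1 then applies whenever $h(x)\le4H/n$. We show that the epoch returns if its estimates are accurate and certain sampling events hold. These events involve only the draws and the true gaps. Their probabilities are bounded conditionally on the past.

**Thin.** Consider a round with $\mathcal P\subset B$ and $n>4p$. More than $3n/4$ arms of $B$ are dominated, and at most $n/4$ of them have $h_i>4H/n$. By Lemma A.1 and the pigeonhole principle, there is a scale $k$ such that at least $n/(2L)$ arms of $B$ are each $\varepsilon_k$-beaten by at least $p/k$ maximal arms.

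Say that a tuple of arms $\varepsilon$-beats $i$ if one of its members does. A random $k$-tuple of maximal arms $\varepsilon_k$-beats each of the arms above with probability at least $1-1/e>1/2$. Hence some $G^*\in\mathcal P^k$ $\varepsilon_k$-beats at least $n/(4L)$ arms of $B$. Consider two events:

1. $G^*$ $\varepsilon_k$-beats at least $q/(8L)$ targets.
2. Every $G\in B^k$ that $(\varepsilon_k/2)$-beats at least $q/(16L)$ targets also $(\varepsilon_k/2)$-beats at least $n/(32L)$ arms of $B$.

By Chernoff's bounds, both hold except with probability at most
$$e^{-q/(32L)}+K^ke^{-q/(96L)}\le2e^{-9L}.$$

By accuracy, an arm hits every target that it $\varepsilon_k$-beats, and it $(\varepsilon_k/2)$-beats every target that it hits. Greedy covering attains at least a fraction $1-1/e$ of the best coverage by $k$ sets [14]. By the first event, the pivots thus hit at least $q/(16L)$ targets. By the second, they $(\varepsilon_k/2)$-beat at least $n/(32L)$ arms, and all these arms are removed.

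Since $K(1-1/(32L))^{32L^2}\le Ke^{-L}<1$, the phase ends with $|A|\le4p$.

**Certify.** We claim that $(a,b)$ is closed whenever $a\in\mathcal P$ and $b\preceq b^*$ for some $b^*\in\mathcal P\setminus\{a\}$. We know that $h_{ab^*}\le H/p\le4H/n$.

*Case 1: $h_{ab^*}=h(g_a-g_{b^*})$.* By Lemma A.1, at some scale $k$ at least $K/k$ arms $c$ satisfy $g_{ac}-g_{b^*c}\ge\varepsilon_k$. The panel contains one of them, except with probability at most $e^{-8L}$. Since $g_b\le g_{b^*}$, this arm closes $(a,b)$ for every surviving $b\preceq b^*$.

*Case 2: $a\in D$ and $h_{ab^*}=p/\Delta^2$.* Then $n^2\le16p^2\le16H\Delta^2\le2M\Delta^2$, so the decoy test is run. We have $b^*\parallel a'$, and transitivity therefore excludes $b\succ a'$. Thus $\gamma_{ba'}\le0$ and the pair is closed.

**Finish.** Let $u=|B\setminus\mathcal P|>0$ at the start of a round. Every dominated survivor $i$ lies in $U$, because a pair $(i,a)$ with $a\in\mathcal P$ and $a\succ i$ is never closed.

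If $a\in\mathcal P\cap U$, the claim shows that some dominated survivor has $a$ as its only maximal dominator. Different arms $a$ give different survivors, so $n\le2u$.

At least $u/2$ dominated survivors have $h_i\le2H/u\le4H/n$. By Lemma A.1, each of them is $\varepsilon_k$-beaten, at some scale $k$, by at least $p/k\ge|B|/(4k)$ arms of $B$. It is therefore removed, except with probability at most $e^{-8L}$. So each round at least halves $u$. After $L$ rounds $A=\mathcal P$, and by the claim no pair in $A$ is open.

**Cost.** The epoch fails to return with probability at most
$$\tfrac19+64L^2e^{-9L}+(K^2+KL)e^{-8L}<\tfrac14.$$

Each epoch makes $K^{O(1)}$ calls. Hence a call at scale $k$ in epoch $t$ uses $O\big(\tfrac M{kn}\ln(Kt/\delta)\big)$ duels. The epoch has $O(L^3)$ combinations of a round and a scale, each with $O(nkL^2)$ calls. The decoy test uses $O(M\ln(Kt/\delta))$ duels. With $t^*=\lceil\log_2(8H)\rceil$, we obtain
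$$\mathbb E[T]\le O(L^5)\sum_{t\ge1}2^t\ln(Kt/\delta)\,4^{-\max(t-t^*,0)}=O\big(HL^5\ln(Kt^*/\delta)\big).\qquad∎$$

### A.2 Proof of the Lower Bounds in Theorem 3

For $\Delta\le1/4$, the Kullback–Leibler divergence between coins of biases $1/2$ and $1/2+\Delta$ is at most $4\Delta^2$ in either direction.

**Lemma A.2.** *Let $\nu_0$ be a fixed array of gaps and $\nu$ a random array that agrees with it outside a fixed set $E$ of pairs. Suppose that on each pair of $E$ they differ with probability at most $\beta$, the two values then being $0$ and $\Delta$. Let $N$ count the duels in $E$, let $O$ be the event that a given set is returned, and let $n=1/(200\beta\Delta^2)$. Then*
$$\big|\mathbb P_{\nu_0}(O,\,N\le n)-\mathbb E\,\mathbb P_\nu(O,\,N\le n)\big|\le1/10.$$

*Proof.* Halt the run just before $N$ exceeds $n$, or at a finite horizon. By the chain rule, the divergence from the transcript law under $\nu_0$ to that under $\nu$ is at most
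$$4\Delta^2\sum_{e\in E}\mathbb E_{\nu_0}[N_e]\,\mathbf 1\{\nu_e\ne\nu_{0,e}\},$$
where $N_e$ counts the duels on the pair $e$. Its mean over $\nu$ is at most $4\Delta^2\beta n=1/50$. Apply the inequalities of Pinsker and Jensen, and let the horizon grow. ∎

**Two priors.** Split a set $P$ of $p$ arms into $P_1$ and $P_2$, each of size at least $\lfloor p/2\rfloor$. Split the other arms into $C_1,C_2,C_3$, with $|C_1|=|C_2|=m=\lfloor(K-p)/3\rfloor\ge K/7$. We build a flat instance whose only relations are the following, with all random choices independent.

- Each $b\in P_j$ dominates $(C_1\cup C_2)\setminus Z_b$, where $Z_b$ is a uniform subset of $C_j$ of size $4s$.
- Each $c\in C_3$ is dominated by a set $Y_c\subset P$. Under Prior I, $Y_c$ is uniform of size $r$. Under Prior II, $Y_c=P$.

The front is always $P$, and every other arm has at least $r$ dominators. The arms of $Z_b\setminus Z_a$ are natural decoys of $a$ against $b$. Since $s\le m/42$,
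$$\mathbb P(|Z_a\cap Z_b|\ge3s)\le\binom{4s}{3s}\Big(\frac{4s}m\Big)^{3s}\le\Big(\frac{11s}m\Big)^{3s}\le\Big(\frac{11}m\Big)^3.$$
By a union bound, the event $F$ that the instance lies in $\mathcal F(K,p,r,s)$ has probability at least $0.9$ for large $K$. Let $O$ be the event that $P$ is returned.

**Prior I.** Fix $c\in C_3$ and condition on all the sets other than $Y_c$. Let $\nu_0$ be the instance with $Y_c=\emptyset$. There $c$ is maximal, so $\mathbb P_{\nu_0}(O)\le\delta$. Let $N_c$ count the duels of $c$ or $c'$ against arms of $P$. Lemma A.2 with $\beta=r/p$ gives
$$\mathbb P(O,\,N_c\le n)\le\delta+0.1.$$

**Prior II.** Fix $b\in P$ and condition on all the sets other than $Z_b$. Let $N_b$ count the duels of $b$ against the arms of $C_1\cup C_2$, their decoys, and the decoys of $P\setminus\{b\}$. Take $\beta=4s/m$ if $D=\emptyset$, and $\beta=\max\{4s/m,1/(p-1)\}$ if $D=\mathcal S$.

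Let $\nu_0$ be the instance with $Z_b=\emptyset$. There $b$ covers every $a\in P\setminus\{b\}$. As in Theorem 1, adding $b\succ a$ with a small gap $\eta$ gives a monotone instance on which $O$ is an error. Let $\nu_a$ be the limiting array of gaps as $\eta\to0$. Lemma 2.1, whose proof applies to any array, gives $\mathbb P_{\nu_a}(O)\le\delta$.

If $D=\emptyset$, then $\nu_a=\nu_0$. If $D=\mathcal S$, the two arrays differ only on the pair $(b,a')$, and we apply Lemma A.2 with $a$ uniform. In both cases $\mathbb P_{\nu_0}(O,N_b\le n)\le\delta+0.1$. Applying Lemma A.2 again, now with $Z_b$ random, gives
$$\mathbb P(O,\,N_b\le n)\le\delta+0.2.$$

**Conclusion.** We may assume that the algorithm stops almost surely on the class, since otherwise its cost is infinite. Each counter $N$ above then satisfies
$$\mathbb P(F,\,N>n)\ge0.9-\delta-(\delta+0.2)\ge1/2.$$
Under each prior the counters concern disjoint sets of pairs. So $\mathbb E[T\mathbf 1_F]$ is at least $|C_3|\,p/(400r\Delta^2)$ under Prior I, and at least $p/(400\beta\Delta^2)$ under Prior II. The worst-case cost on the class is at least the larger of these two quantities, which gives both bounds. ∎

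### A.3 Proof of Theorem 4

**The random model.** We use the theorem of Kleitman and Rothschild [13]. All but an $o(1)$ fraction of the posets on $\{1,\dots,K\}$ admit a partition into antichains $X_1,X_2,X_3$ such that:

- their sizes are within $o(K)$ of $K/4$, $K/2$ and $K/4$;
- an arm of $X_i$ can dominate an arm of $X_j$ only if $i<j$;
- every arm of $X_1$ dominates every arm of $X_3$.

Draw uniformly a pair consisting of such a partition and a poset compatible with it. Given the partition, the relations in $X_1\times X_2$ and $X_2\times X_3$ are independent fair bits. With probability $1-o(1)$ every arm lies on a chain of three arms. In that case the poset determines the partition, and $\mathcal P=X_1$. The law of this poset is thus within $o(1)$ of the uniform law in total variation, and we may work with it.

**Proof of (a).** By Hoeffding's inequality, each estimate has error less than $\varepsilon/4$ with probability at least $0.99$. For a fixed arm or pair, the votes of different positions are independent.

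On any monotone instance, a position votes against a given maximal arm with probability at most $0.02$. The same bound holds for a vote for a given pair $(a,b)$ with $b\succ a$. Each such count reaches $q/20$ with probability at most $e^{-2(0.03)^2q}\le e^{-q/600}$. There are $K^2$ counts in all. So, except with probability $\delta/(16t^2)$, any set returned in epoch $t$ is an antichain containing $\mathcal P$. Summing over $t$ proves $\delta$-correctness.

In the random model, Chernoff's bounds give two properties with probability $1-o(1)$:

- every arm outside $X_1$ has at least $K/10$ dominators;
- for all distinct $a,b\in X_1$, at least $K/10$ arms are below $a$ and incomparable with $b$.

Indeed, the relevant means are at least $(1/8-o(1))K$.

Suppose that both properties hold and that all positive gaps are at least $\Delta$. A position then votes against a given dominated arm, or for a given pair of maximal arms, with probability at least $0.098$. The same Hoeffding bound shows that each epoch returns with probability at least $15/16$. Epoch $t$ uses $O(4^tK\ln(Kt/\delta)/\Delta^2)$ duels and is reached with probability at most $16^{1-t}$. Summing over $t$ proves (a).

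**Proof of (b).** Condition on the partition and on the relations between $X_2$ and $X_3$. Write $p=|X_1|$ and $m=|X_2|$. Each $a\in X_1$ has an independent uniform row $x_a\in\{0,1\}^m$, which lists the arms of $X_2$ below it. Let $\mathbb P$ be the resulting law.

We truncate the run after $n$ duels and let $O$ be the event that it has returned $X_1$ by then. Thus
$$\mathbb P(T\le n)\le\mathbb P(O)+\delta+o(1).$$
It suffices to show that the right side is below $1/2$ for some $n$ of order $K\log(K/\delta)/\Delta^2$. All $o(1)$ terms below are uniform in $\Delta$, $\delta$ and the algorithm.

*Case $\delta\ge1/K$.* Take $n=\lfloor p\ln p/(96\Delta^2)\rfloor$. For distinct $a,b\in X_1$, let $\mathbb Q_{ab}$ be the law obtained by setting $x_b=x_a$ and adding $b\succ a$ with gap $\Delta$. This produces flat instances in which $a$ is dominated, so $\mathbb Q_{ab}(O)\le\delta$.

*Step 1: likelihood ratios.* Only the duels of $a$ against $X_2$ and its decoys depend on $x_a$. Let $N_a$ be their number. Under $\mathbb P$ the rows remain independent given the transcript. Let $f_a$ be the posterior density of $x_a$ with respect to the uniform law on $\{0,1\}^m$, and take inner products with respect to that law.

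Let $N_{ab}$ count the duels of $b$ against $a$ or $a'$. Let $\Lambda_{ab}$ be the product over these duels of $1+2\Delta$ for each win of $b$ and $1-2\Delta$ for each loss. The likelihood of the transcript factorizes over rows, and so
$$\frac{d\mathbb Q_{ab}}{d\mathbb P}=\langle f_a,f_b\rangle\,\Lambda_{ab}.$$

*Step 2: most posteriors stay spread out.* Consider a duel counted by $N_a$, which $a$ wins with probability $w(x_a)\in\{1/2,1/2+\Delta\}$. Put $\bar w=\langle f_a,w\rangle$. The density becomes $f_aw/\bar w$ with probability $\bar w$, and $f_a(1-w)/(1-\bar w)$ otherwise. Its expected new squared norm is
$$\Big\langle f_a^2,\;1+\frac{(w-\bar w)^2}{\bar w(1-\bar w)}\Big\rangle\le(1+6\Delta^2)\|f_a\|^2,$$
since $\bar w(1-\bar w)\ge3/16$. Hence $W_a=\|f_a\|^2e^{-6\Delta^2N_a}$ is a supermartingale starting at $1$.

By Markov's inequality, with probability at least $1-4p^{-1/4}$, at most $p/4$ arms end with $W_a>p^{1/4}$. Also, at most $p/4$ arms have $N_a>4n/p$. The remaining arms form a set $G$ with
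$$|G|\ge p/2,\qquad\|f_a\|^2\le p^{1/4}e^{24\Delta^2n/p}\le\sqrt p\quad(a\in G).$$

*Step 3: few pairs are tested directly.* Each $\Lambda_{ab}$ is a martingale of mean $1$ under $\mathbb P$. Therefore
$$\mathbb E[\Lambda_{ab}-1-\ln\Lambda_{ab}]=\mathbb E[-\ln\Lambda_{ab}]\le4\Delta^2\,\mathbb E[N_{ab}].$$
The function $z-1-\ln z$ is nonnegative, and it exceeds $1/6$ for $z<1/2$. Moreover $\sum_{a\ne b}N_{ab}\le2n$. The expected number of pairs with $\Lambda_{ab}<1/2$ is thus at most $48\Delta^2n\le p\ln p$. With probability $1-o(1)$ there are at most $p^{5/4}$ such pairs.

*Step 4: the posteriors overlap.* Each $f_a$ has mean $1$, so $\|\sum_{a\in G}f_a\|\ge|G|$. It follows that
$$\sum_{a\ne b\in G}\langle f_a,f_b\rangle\ge\frac{p^2}4-p^{3/2}.$$
Each term lies in $[0,\sqrt p]$. Discarding the pairs of Step 3, we find that with probability $1-o(1)$, for large $p$,
$$\sum_{a\ne b}\frac{d\mathbb Q_{ab}}{d\mathbb P}\ge\frac12\Big(\frac{p^2}4-p^{3/2}-p^{7/4}\Big)\ge\frac{p^2}{10}.$$
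Integrating over $O$ gives $p^2\delta\ge\frac{p^2}{10}(\mathbb P(O)-o(1))$. Hence $\mathbb P(T\le n)\le11\delta+o(1)<1/2$.

*Case $\delta<1/K$.* Take $n=\lfloor m\ln(1/\delta)/(16\Delta^2)\rfloor$, and fix a poset of the model with front $X_1$. For some $c\in X_2$, the expected number of duels of $c$ or $c'$ against $X_1$ is at most $n/m$.

Delete all relations above $c$. This gives a flat instance in which $c$ is maximal, so $O$ has probability at most $\delta$ there. The chain rule and the data-processing inequality yield
$$\mathbb P(O)\ln(1/\delta)-\ln2\le4\Delta^2n/m\le\tfrac14\ln(1/\delta).$$
Averaging over the poset gives $\mathbb P(T\le n)\le1/4+o(1)<1/2$. ∎

### A.4 Proof of Theorem 5

**Upper bound.** Fix the position $a\in(0,1)^d$ of one arm, and let $\tau(x)=\max_j(1-x_j/a_j)$. For $0<t<1$, the set $\{\tau<t\}$ is the box of points above $(1-t)a$. Its volume is
$$W(t)=\prod_i\big(1-(1-t)a_i\big).$$

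Suppose that $a$ is counted by $Z$ because of an arm $b$, and let $t$ be the smallest value of $\tau$ among the other $K-1$ arms. Since $a$ is maximal, $t\in(0,1)$ almost surely, and the box $\{\tau<t\}$ contains no other arm.

Since $\tau(b)\ge t$, some coordinate $l$ satisfies $b_l\le(1-t)a_l$. Every arm below $a$ is below $b$. So the slab $\{x\le a:x_l>(1-t)a_l\}$, whose volume is $t\prod_ia_i$, also contains no other arm.

Summing over the arm at $a$, the arm that attains $t$, and the coordinate $l$, we obtain
$$\mathbb E[Z]\le dK(K-1)\int_{[0,1]^d}\int_0^1W'(t)\Big(1-\max\Big\{W(t),\,t\prod_ia_i\Big\}\Big)^{K-2}dt\,da.$$

The derivative $W'(t)$ is a sum of $d$ terms, which contribute equally by symmetry. The last term is $a_d\alpha_t$, where $\alpha_t=\prod_{i<d}(1-(1-t)a_i)$ is increasing in $t$. Fix $a_1,\dots,a_{d-1}$, and put $\alpha=\alpha_0$ and $\beta=\prod_{i<d}a_i$.

First substitute $\sigma=ta_d$ for $t$, so that $a_d\,dt=d\sigma$. Then, for fixed $\sigma$, substitute
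$$y=W=(1-a_d+\sigma)\,\alpha_{\sigma/a_d}$$
for $a_d$. We have $\partial y/\partial a_d\le-\alpha_t$, so $\alpha_t\,da_d\le|dy|$. We also have $y\ge\sigma\alpha$. With $\mu=\max(\alpha,\beta)$, this gives $\max(y,\sigma\beta)=\max(y,\sigma\mu)$. The integral of the last term over $(a_d,t)$ is therefore at most
$$\int_0^{1/\mu}\!\!\int_0^1\big(1-\max(y,\sigma\mu)\big)^{K-2}dy\,d\sigma=\frac1\mu\int_0^12v(1-v)^{K-2}dv=\frac2{K(K-1)\mu}.$$
Since $\mu\ge\sqrt{\alpha\beta}$, we conclude that
$$\mathbb E[Z]\le2d^2\left(\int_0^1\frac{dx}{\sqrt{x(1-x)}}\right)^{d-1}=2d^2\pi^{d-1}.$$

**Lower bound.** Let $a$ and $b$ be the arms with the largest and second largest first coordinates. With probability $2^{1-d}$, $b$ exceeds $a$ in all other coordinates. Both arms are then maximal, and every arm below $a$ is below $b$. Hence $Z\ge1$. ∎
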